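# The Bramble-Pasciak conjugate gradient method at the limit of positivity of a random viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic Galerkin finite element discretizations of the Stokes equations with deterministic forcing and boundary data. The viscosity is nonnegative and affine in independent uniform random variables. The known iteration bounds for the Bramble-Pasciak conjugate gradient method and for MINRES with mean-based block preconditioners deteriorate as the variance approaches the limit of positivity. We remove this dependence for absolutely summable expansions with infinitely many nonzero terms. In exact arithmetic and from a zero initial guess, both methods reach a relative preconditioned residual $\varepsilon$ within a number of steps that is independent of the mesh size, the chaos degree, the truncation index and the standard deviation. This holds on the whole range of standard deviations admitted by Müller, Ullmann and Lang, including its endpoint. For modes of size $m^{-s}$, $s>1$, the number is $O(\log^{(s+1)/2}(1/\varepsilon))$, and an example shows that no Krylov method with these preconditioners has a better order. Our scaling parameter depends on $\varepsilon$ and may make the Bramble-Pasciak bilinear form indefinite. We prove that the method nevertheless reaches the tolerance without breakdown. In the example, all scalings that keep the form definite lead to unbounded iteration counts.

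## 1. Introduction

Stochastic Galerkin finite element (SGFE) discretizations of Stokes flow with uncertain viscosity lead to large coupled saddle point systems. They are usually solved by Krylov methods with mean-based preconditioners [14], which act on each chaos coefficient separately.

Müller, Ullmann and Lang [12] analyzed two such solvers: MINRES [13] with a block diagonal preconditioner, and the Bramble-Pasciak conjugate gradient (BPCG) method [3] with a block triangular one. The latter contains a scaling parameter $a$. Their Lemma 8.1 establishes the method when $a$ is below a lower bound for the smallest eigenvalue of the preconditioned SGFE Laplacian. The resulting iteration bounds are independent of the mesh size $h$, the chaos degree $k$ and the truncation index $M$. However, the admissible scalings tend to zero, and the bounds to infinity, as the standard deviation $\sigma_\nu$ approaches a critical value $\sigma_*$. The experiments in [12, section 9] also converge for scalings above the smallest eigenvalue, for which that paper has no guarantee.

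Kubínová and Pultarová [11, Lemma 4.2] sharpened the eigenvalue bounds using pointwise information on the coefficient and the zeros of the Legendre polynomials. At the limit of positivity, their condition number bound is of order $k^2$. The estimates for the truncation preconditioners of Bespalov, Loghin and Youngnoi [2] degenerate in the same limit. Other work avoids the restriction on $a$ by modifying the preconditioner and the inner product; see [16] and the recent study [9].

Our goal is an iteration bound for the unmodified solvers that is uniform in $\sigma_\nu$ as well as in $h$, $k$ and $M$. We use a hypothesis of [12] that its eigenvalue analysis does not exploit: the forcing and the boundary data are deterministic. The right-hand side then has very little weight near the small eigenvalues. The minimal viscosity can therefore be replaced by an explicit effective viscosity that depends on the tolerance.

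The main result is Theorem 7.2. For a nonnegative affine viscosity, it gives a condition on $a$ that involves no eigenvalue and under which BPCG reaches the tolerance without breakdown. Theorem 7.1 is the counterpart for MINRES. For summable expansions with infinitely many nonzero modes, Corollary 7.3 deduces iteration bounds that are uniform on $0\le\sigma_\nu\le\sigma_*$. An example shows that the order for algebraically decaying modes is optimal, and that BPCG cannot have a uniform bound within the classical range of scalings. All results concern preconditioned residuals, exact arithmetic and a zero initial guess.

Several of our tools are known. The influence of the right-hand side on CG has been studied, for instance, in [1]. Our exponential weights follow Combes and Thomas [5] and Davies [6], and they resemble the anisotropic weights of parametric regularity theory [4]. We also use the Helffer-Sjöstrand formula [7] and adapt an argument of Nemirovskii on the slope of residual polynomials, see [10].

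The model and the effective viscosity are introduced in sections 2 and 3, and the discretization and the preconditioners in sections 4 and 5. Section 6 contains the matrix analysis, which is applied to the solvers in section 7. Lower bounds follow in section 8, and section 9 concludes.

## 2. Continuous formulation

We first fix the flow model. On a bounded polygon $D\subset\mathbb R^2$, the velocity $u$ and the pressure $p$ satisfy
$$-\nabla\cdot(\nu\nabla u)+\nabla p=f_D,\quad \nabla\cdot u=0\quad\text{in }D,\qquad u=u_D\quad\text{on }\partial D .$$
The viscosity $\nu$ is random. The data $f_D$ and $u_D$ are deterministic, and $u_D$ has zero net flux. We use the variational formulation of [12, section 4].

## 3. Input modeling

This section states the assumptions on the viscosity and defines the quantity that replaces its minimum.

Let $y_1,y_2,\dots$ be independent and uniform on $[-1,1]$. The truncated Karhunen-Loève expansion is
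$$\nu^M(x,y)=\nu_0(x)+\sum_{m=1}^M\varphi_m(x)y_m,\qquad \varphi_m=\sqrt3\,\sigma_\nu\,\nu_m ,\tag{3.1}$$
where the roots of the covariance eigenvalues are absorbed into the modes $\nu_m\in L^\infty(D)$. Let $0<\underline\nu_0\le\nu_0\le\overline\nu_0<\infty$, and put $\chi_m=\|\nu_m\|_\infty$ and $c_m=\|\varphi_m\|_\infty$. Throughout, we assume that
$$\sum_{m\ge1}|\varphi_m(x)|\le\nu_0(x)\quad\text{a.e. in }D.\tag{3.2}$$
This says that the viscosity is nonnegative, and equality is allowed. The assumption in [12] is stronger:
$$\chi:=\sum_m\chi_m<\infty,\qquad \sigma_\nu<\sigma_*:=\underline\nu_0/(\sqrt3\,\chi).$$

We define the *effective viscosity* and its integral by
$$\nu_{\rm eff}(r)=\operatorname*{ess\,inf}_{x\in D}\Big(\nu_0(x)-\sum_{m\ge1}\frac{rc_m}{1+rc_m}\,|\varphi_m(x)|\Big),\qquad \Phi(\tau)=\int_0^\tau\nu_{\rm eff}(r)\,dr .\tag{3.3}$$
Modes with $c_m\ll1/r$ hardly contribute to the sum. Neither function depends on $h$, $k$ or $M$, and both are nonincreasing in $\sigma_\nu$. For $\sigma_\nu\le\sigma_*$, the bound $|\varphi_m|\le c_m$ gives
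$$\Phi(\tau)\ge\Big(\underline\nu_0-\sum_m c_m\Big)\tau+\sum_m\log(1+\tau c_m).\tag{3.4}$$
The coefficient of $\tau$ is the viscosity bound used in [12]. It vanishes at $\sigma_*$, but the second term does not.

## 4. Stochastic Galerkin finite element discretization

We recall the structure of the discrete problem. Taylor-Hood elements in space and orthonormal Legendre polynomials with multi-indices $\alpha\in\mathbb N_0^M$, $|\alpha|\le k$, yield $\mathcal C\boldsymbol z=\boldsymbol b$ with
$$\mathcal C=\begin{bmatrix}\mathcal A&\mathcal B^T\\ \mathcal B&0\end{bmatrix},\qquad \mathcal A=I\otimes A_0+\sum_{m=1}^MG_m\otimes A_m,\qquad \mathcal B=I\otimes B,\qquad \boldsymbol b=\begin{bmatrix}f\\g\end{bmatrix}.$$
Here $B$ is the divergence matrix, and $A$, $A_0$, $A_m$ are the velocity Laplacians with weights $1$, $\nu_0$, $\varphi_m$. The symmetric matrix $G_m$ couples only indices that differ by the unit multi-index $e_m$. The entry that links $\alpha_m=j-1$ with $\alpha_m=j$ is $j/\sqrt{4j^2-1}$. By (3.2), $0<\nu^M\le2\overline\nu_0$ almost everywhere, so $0<\mathcal A\le2\overline\nu_0\,I\otimes A$.

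A vector has *degree at most $j$* if its chaos coefficients vanish for $|\alpha|>j$. Since the data are deterministic, $\boldsymbol b$ has degree at most one. The terms of degree one come from lifting $u_D$. This is the only property of the data that the upper bounds use.

## 5. Preconditioning

We take over the preconditioners of [12] and normalize the system. With a multigrid approximation $\widetilde A$ of $A$ and the diagonal $D_p$ of the pressure mass matrix, they are
$$\mathcal P_1=\begin{bmatrix}I\otimes\widetilde A&0\\0&I\otimes D_p\end{bmatrix},\qquad \mathcal P_2=\begin{bmatrix}a\,I\otimes\widetilde A&0\\ \mathcal B&-I\otimes D_p\end{bmatrix}.$$
Pressures are taken $D_p$-orthogonal to the constants. As in [12, section 6 and Lemma 7.3] and [8], we assume that
$$\delta\widetilde A\le A\le\Delta\widetilde A,\qquad \beta_0^2D_p\le B\widetilde A^{-1}B^T\le\beta_1^2D_p$$
with positive constants independent of $h$. Unless stated otherwise, constants $C,C_0,C_1,C_2$ depend only on $\delta,\Delta,\beta_0,\beta_1$ and $\overline\nu_0$.

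The congruence with $\mathcal P_1^{-1/2}$ preserves the Kronecker structure and the degree, and it maps the iterates of both solvers to those of the transformed system. We may therefore assume that $\widetilde A=I$ and $D_p=I$. The Euclidean norm $|\cdot|$ of a residual is then its $\mathcal P_1^{-1}$-norm in the original variables. Moreover,
$$\delta I\le A\le\Delta I,\qquad \beta_0^2I\le\mathcal B\mathcal B^T\le\beta_1^2I,\qquad 0<\mathcal A\le\Gamma I,\quad \Gamma:=2\overline\nu_0\Delta+2 .$$
We write
$$\mathcal T=\mathcal P_2^{-1}\mathcal C,\qquad \mathcal H=\operatorname{diag}(\mathcal A-aI,\,I),\qquad [v,w]=w^*\mathcal Hv .$$
The form $[\cdot,\cdot]$ is an inner product exactly when
$$a<\lambda_{\min}(\mathcal A).\tag{5.1}$$
This is the Bramble-Pasciak condition. We do not assume it.

## 6. Analysis of the preconditioned SGFE matrices

We show that, on vectors of low degree, the system behaves like a well-conditioned comparison system. Throughout this section, $0<a\le1$ and $\tau>0$ satisfy
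$$a\le\frac{\delta}{96}\,\frac{\Phi(\tau)}{\tau},\qquad\text{and we set}\qquad \eta=\exp\Big(-\frac{\delta}{16\Delta}\Phi(\tau)\Big).\tag{6.1}$$
The comparison matrix $\widehat{\mathcal A}=\mathcal A+\mathcal E$ arises from $\mathcal A$ by raising all eigenvalues below $2a$ to $2a$. Thus $2aI\le\widehat{\mathcal A}\le\Gamma I$. The matrices $\widehat{\mathcal C},\widehat{\mathcal T},\widehat{\mathcal H}$ are formed with $\widehat{\mathcal A}$ in place of $\mathcal A$. They occur only in the proofs.

### 6.1. The stochastic Galerkin matrices

An eigenvalue of $G_m$ near $\pm1$ requires a high degree in $y_m$. We quantify this with the diagonal matrix $N_m=\operatorname{diag}(\alpha_m)$.

**Lemma 6.1.** *Let $\vartheta\ge1$ and $\xi=1/(3\sqrt\vartheta)$. Then*
$$I\pm\cosh\xi\;G_m+\frac{\xi}{2\vartheta}N_m\ \ge\ \frac1{8\vartheta}I .$$

*Proof.* For $j\ge1$ and real $v,w$,
$$\frac{2j\,|vw|}{\sqrt{4j^2-1}}\le\frac{je^{-\xi}}{2j-1}v^2+\frac{je^{\xi}}{2j+1}w^2 .$$
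Apply this to each coupling in $G_m$, with $v$ at level $j-1$ and $w$ at level $j$. The total coefficient at level $j$ is at most $((j+1)e^{-\xi}+je^\xi)/(2j+1)$. Hence
$$\pm G_m\le\cosh\xi\,I-\sinh\xi\,(2N_m+I)^{-1}.$$
The matrix in the assertion therefore dominates a diagonal matrix whose entries are at least
$$-\sinh^2\xi+\frac{\xi}{2j+1}+\frac{\xi(2j+1)}{4\vartheta}-\frac{\xi}{4\vartheta}\ \ge\ -\sinh^2\xi+\frac{\xi}{\sqrt\vartheta}-\frac1{12\vartheta}.$$
Since $\xi\le1/3$, we have $\sinh^2\xi\le\frac98\xi^2=1/(8\vartheta)$. The claim follows from $-\frac18+\frac13-\frac1{12}=\frac18$. ∎

### 6.2. The preconditioned SGFE Laplacian

The next estimate is stable under deterministic accretive perturbations. This is how we will handle the divergence constraint.

**Lemma 6.2.** *Let $K(t)$ be a piecewise constant family of complex matrices on the finite element velocity space with $K+K^*\ge0$. Let $v'=-(\mathcal A+I\otimes K(t))v$, where $v(0)$ has degree at most one. Then*
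$$|v(t)|\le2\exp\Big(-\frac{\delta}{8\Delta}\Phi(\Delta t)\Big)|v(0)| .$$

*Proof.* Put $\vartheta_m=1+\Delta c_mt$, $\xi_m=1/(3\sqrt{\vartheta_m})$, $F(t)=\sum_{m\le M}\xi_mN_m$ and $w=(e^F\otimes I)v$. The weight commutes with $I\otimes K$, and the symmetric part of $e^FG_me^{-F}$ is $\cosh\xi_m\,G_m$. Thus
$$\frac12\frac{d}{dt}|w|^2\le-w^*\mathcal Mw,\qquad \mathcal M=I\otimes A_0+\sum_{m\le M}\Big(\cosh\xi_m\,G_m\otimes A_m+\frac{\Delta c_m\xi_m}{2\vartheta_m}N_m\otimes I\Big).$$
Because $\Delta I\ge A$, the matrix $\mathcal M$ dominates the stiffness matrix with the matrix-valued coefficient
$$\mathbf N(x)=\nu_0(x)I+\sum_{m\le M}\Big(\varphi_m(x)\cosh\xi_m\,G_m+\frac{c_m\xi_m}{2\vartheta_m}N_m\Big).$$
Using $c_m\ge|\varphi_m(x)|$, Lemma 6.1 and then (3.2), we obtain
$$\mathbf N(x)\ge\Big(\nu_0-\sum_{m\le M}|\varphi_m|+\frac18\sum_{m\le M}\frac{|\varphi_m|}{\vartheta_m}\Big)I\ge\frac18\nu_{\rm eff}(\Delta t)\,I$$
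for almost every $x$. Hence $\mathcal M\ge\frac\delta8\nu_{\rm eff}(\Delta t)I$. Integrate, and use $|v|\le|w|$ and $|w(0)|\le e^{1/3}|v(0)|$. ∎

As a consequence, the original and the comparison matrix have common approximate solutions.

**Lemma 6.3.** *Let $\tilde f$ have degree at most one. Then $|\mathcal E\tilde f|\le4a\eta|\tilde f|$. If $K+K^*\ge-8aI$, there is a vector $u$ with*
$$|(\mathcal A+I\otimes K)u-\tilde f|\le2\eta|\tilde f|\qquad\text{and}\qquad|(\widehat{\mathcal A}+I\otimes K)u-\tilde f|\le2\eta|\tilde f| .$$

*Proof.* Let $t_*=\tau/\Delta$ and $\ell=\delta\Phi(\tau)/(8\Delta)$, so that $\eta=e^{-\ell/2}$ and $at_*\le\ell/12$. Put $v(t)=e^{-t(\mathcal A+I\otimes K)}\tilde f$. For $t\le t_*$, apply Lemma 6.2 with $K+4aI$ on $[0,t]$ and with the zero matrix on $[t,t_*]$:
$$|e^{-(t_*-t)\mathcal A}v(t)|\le2e^{4at-\ell}|\tilde f| .$$
The definition of $\mathcal E$ gives $\|\mathcal Ee^{r\mathcal A}\|\le2ae^{2ar}$ for $r\ge0$. Therefore
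$$|v(t_*)|\le2e^{4at_*-\ell}|\tilde f|,\qquad|\mathcal Ev(t)|\le4ae^{4at_*-\ell}|\tilde f| .$$
The choice $t=0$, $K=0$ proves the first claim. For $u=\int_0^{t_*}v\,dt$ we have $(\mathcal A+I\otimes K)u=\tilde f-v(t_*)$. Both residuals are thus bounded by $(2+4at_*)e^{4at_*-\ell}|\tilde f|\le2e^{6at_*-\ell}|\tilde f|\le2\eta|\tilde f|$. ∎

### 6.3. The block triangular preconditioned system matrix

Without (5.1), the matrix $\mathcal T$ may have nonreal or defective eigenvalues. We confine them to a fixed disc. Set
$$\lambda_-=\frac{\beta_0^2}{\Gamma+\beta_0^2},\qquad\lambda_+=\frac{\Gamma+\beta_1^2}{a}.$$
For $\lambda\ne0$, the system $(\mathcal C-\lambda\mathcal P_2)(u,p)=(f,g)$ is equivalent to
$$\mathcal Q(\lambda)u=f-\lambda^{-1}\mathcal B^Tg,\qquad p=\lambda^{-1}g+(1-\lambda^{-1})\mathcal Bu,\tag{6.2}$$
where $\mathcal Q(\lambda)=\mathcal A-\lambda aI+(1-\lambda^{-1})\mathcal B^T\mathcal B$. Part (a) of the next lemma is classical [3, 16], and the bounds for $\widehat{\mathcal T}$ are of the type given in [17].

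**Lemma 6.4.**

(a) *The matrices $\mathcal H\mathcal T$ and $\widehat{\mathcal H}\widehat{\mathcal T}$ are symmetric.*

(b) *For nonreal $\lambda$ with $|\lambda-1|\ge2$, the matrices $\mathcal C-\lambda\mathcal P_2$ and $\widehat{\mathcal C}-\lambda\mathcal P_2$ have inverses of norm at most $C(1+1/(a|\operatorname{Im}\lambda|))$.*

(c) *The eigenvalues of $\widehat{\mathcal T}$ lie in $[\lambda_-,\lambda_+]$. The eigenvalues of $\mathcal T$ with $|\lambda-1|\ge2$ are semisimple and lie in $[3,\lambda_+]$.*

(d) *On the span of the eigenvectors of $\mathcal T$ with $\lambda\ge3$, we have $[w,w]\ge\frac a3|w|^2$.*

*Proof.* (a) Let $w=(u,p)$ and $(\mathcal T-I)w=(u',p')$. Then $au'=(\mathcal A-aI)u+\mathcal B^Tp$ and $p'=\mathcal Bu'-p$. It follows that
$$[\mathcal Tw,w]=u^*(\mathcal A-aI)u+a|u'|^2 .\tag{6.3}$$
This is real for all complex $w$, which proves symmetry. The same computation applies to $\widehat{\mathcal A}$.

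(b) For a unit vector $u$, let $x_A=u^*\mathcal Au\ge0$ and $x_B=|\mathcal Bu|^2$. Then
$$\frac{\lambda}{\lambda-1}\,u^*\mathcal Q(\lambda)u=x_A+x_B-2a-a(\lambda-1)+\frac{x_A-a}{\lambda-1}.$$
The imaginary part has modulus at least $\frac34a|\operatorname{Im}\lambda|$, and $|\lambda-1|/|\lambda|\ge\frac23$. Hence $\|\mathcal Q(\lambda)^{-1}\|\le2/(a|\operatorname{Im}\lambda|)$. Since $|\lambda|\ge1$, the claim follows from (6.2). The argument also applies to $\widehat{\mathcal A}$.

(c) By (b), the eigenvalues of $\mathcal T$ with $|\lambda-1|\ge2$ are real, and the resolvent has simple poles there. All eigenvalues of $\widehat{\mathcal T}$ are real by (a) and $\widehat{\mathcal H}\ge aI$, and they are nonzero. For either matrix, $\mathcal Q(\lambda)$ is positive definite if $\lambda<0$ and negative definite if $\lambda>\lambda_+$.

It remains to consider an eigenvalue $0<\lambda<1$ of $\widehat{\mathcal T}$. Then $0<\widehat{\mathcal A}-\lambda aI\le\Gamma I$. Eliminating the velocity gives
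$$\lambda p=(1-\lambda)\mathcal B(\widehat{\mathcal A}-\lambda aI)^{-1}\mathcal B^Tp,\qquad p\ne0 .$$
Thus $\lambda\ge(1-\lambda)\beta_0^2/\Gamma$, that is, $\lambda\ge\lambda_-$.

(d) Write $w=(u,p)=\sum_iw_i$ with eigenvectors for distinct eigenvalues $\lambda_i\ge3$. They are $\mathcal H$-orthogonal by (a). Let $u^{(j)}$ be the velocity part of $w^{(j)}=(\mathcal T-I)^{-j}w$, the inverse being taken on their span. By (6.3),
$$[\mathcal Tw^{(j)},w^{(j)}]\ge a|u^{(j-1)}|^2-a|u^{(j)}|^2 .$$
Since $u^{(j)}\to0$, summation over $j\ge1$ yields
$$a|u|^2\le\sum_i[w_i,w_i]\,\lambda_i\sum_{j\ge1}(\lambda_i-1)^{-2j}=\sum_i\frac{[w_i,w_i]}{\lambda_i-2}.$$
Applied to a single $w_i$, this shows $[w_i,w_i]\ge0$. Hence $a|u|^2\le[w,w]$. Finally, $|p|^2\le[w,w]+a|u|^2\le2[w,w]$. ∎

Normalize $|\boldsymbol b|=1$ and let $w_0=\mathcal P_2^{-1}\boldsymbol b$, so that $|w_0|\le C/a$. All BPCG coefficients are determined by the functional
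$$\mathcal L(q)=[q(\mathcal T)w_0,w_0]$$
on polynomials. We show that it is close to a positive functional. Write $\|q\|=\max_{|\lambda|\le4}|q(\lambda)|$, the maximum being over the complex disc.

**Lemma 6.5.** *There are a constant $C_0\ge1$ and a nonnegative measure $\mu$ on $[\lambda_-,\lambda_+]$ of mass at most $m_0:=C_0a^{-2}$ such that, with $\zeta:=C_0\eta a^{-2}$, every real polynomial $q$ satisfies*
$$\Big|\mathcal L(q)-\int q\,d\mu\Big|\le\zeta\|q\|,\tag{6.4}$$
$$|\mathcal P_2\,q(\mathcal T)w_0|^2\le\frac{C_0}{a}\Big(\int q^2d\mu+\zeta\|q\|^2\Big).\tag{6.5}$$

*Proof.* We first compare resolvents on the annulus $2\le|\lambda-1|\le3$. There $1\le|\lambda|\le4$, so $K=-\lambda aI+(1-\lambda^{-1})B^TB$ satisfies $K+K^*\ge-8aI$. Apply Lemma 6.3 to $\tilde f=f-\lambda^{-1}\mathcal B^Tg$, and define $p$ by (6.2). The pair $(u,p)$ has a residual of norm at most $C\eta$ for both $\mathcal C-\lambda\mathcal P_2$ and $\widehat{\mathcal C}-\lambda\mathcal P_2$. Lemma 6.4(b) gives, for nonreal $\lambda$ in the annulus,
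$$|(\mathcal T-\lambda)^{-1}w_0-(\widehat{\mathcal T}-\lambda)^{-1}w_0|\le\frac{C\eta}{a|\operatorname{Im}\lambda|}.\tag{6.6}$$

Fix a smooth function $\psi_0:\mathbb C\to[0,1]$ that is radial about $1$, equals $1$ for $|\lambda-1|\le9/4$ and vanishes for $|\lambda-1|\ge11/4$. With $\lambda=\lambda'+i\lambda''$, put $\psi=\psi_0+i\lambda''\partial_{\lambda'}\psi_0$. Then $\psi=\psi_0$ on the real axis, and
$$2\bar\partial\psi=i\partial_{\lambda''}\psi_0+O(|\lambda''|)=O(|\lambda''|),$$
because $\psi_0$ is even in $\lambda''$. The support of $\bar\partial\psi$ lies in the annulus.

Let $\Pi_0$ be the spectral projector of $\mathcal T$ for the disc $|\lambda-1|<2$. Let $\Pi_i$, $i\ge1$, be those for the remaining eigenvalues $\lambda_i$, which are semisimple. The Cauchy-Pompeiu formula yields
$$(q\psi)(\mathcal T):=q(\mathcal T)\Pi_0+\sum_{i\ge1}(q\psi)(\lambda_i)\Pi_i=\frac1\pi\int_{\mathbb C}q\,\bar\partial\psi\;(\mathcal T-\lambda)^{-1}\,d\lambda'd\lambda'' .$$
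The same formula holds for $\widehat{\mathcal T}$. By (6.6),
$$|(q\psi)(\mathcal T)w_0-(q\psi)(\widehat{\mathcal T})w_0|\le C\eta a^{-1}\|q\| .\tag{6.7}$$

Let $\hat\mu$ be the spectral measure of $\widehat{\mathcal T}$ and $w_0$ in the $\widehat{\mathcal H}$-inner product. Let $\mu_+$ have mass $[\Pi_iw_0,\Pi_iw_0]$ at $\lambda_i$. By Lemma 6.4, the measure
$$\mu=\psi\hat\mu+(1-\psi)\mu_+$$
is nonnegative and supported in $[\lambda_-,\lambda_+]$. We have the decomposition
$$q(\mathcal T)w_0=(q\psi)(\mathcal T)w_0+\sum_{i\ge1}q(\lambda_i)(1-\psi(\lambda_i))\Pi_iw_0 .\tag{6.8}$$
The projectors are $\mathcal H$-symmetric, so
$$\mathcal L(q)-\int q\,d\mu=w_0^T\mathcal H\big((q\psi)(\mathcal T)-(q\psi)(\widehat{\mathcal T})\big)w_0-\big((\widehat{\mathcal H}-\mathcal H)w_0\big)^T(q\psi)(\widehat{\mathcal T})w_0 .$$
By (6.7), the first term is at most $C\eta a^{-2}\|q\|$ in modulus. In the second, $|(\widehat{\mathcal H}-\mathcal H)w_0|=|\mathcal Ef|/a\le4\eta$ by Lemma 6.3. Also $|(q\psi)(\widehat{\mathcal T})w_0|\le Ca^{-3/2}\|q\|$, since $aI\le\widehat{\mathcal H}\le CI$. This proves (6.4), and $q=1$ gives the bound on the mass.

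Finally, (6.7), (6.8), $\widehat{\mathcal H}\ge aI$ and Lemma 6.4(d) imply
$$|q(\mathcal T)w_0|\le\Big(\frac1a\int q^2\psi^2d\hat\mu\Big)^{1/2}+\Big(\frac3a\int q^2(1-\psi)^2d\mu_+\Big)^{1/2}+\frac{C\eta}{a}\|q\| .$$
Since $0\le\psi\le1$ on the real axis and $\|\mathcal P_2\|\le C$, we obtain (6.5). ∎

## 7. Iterative solvers

We now bound the iteration counts. Both methods start from zero, and $\boldsymbol r_n=\boldsymbol b-\mathcal C\boldsymbol z_n$ denotes the residual. For $0<\varepsilon\le1/2$ and $0<a\le1$, put $L=\log(1/(a\varepsilon))$. We call $a$ *admissible for $\varepsilon$* if some $\tau>0$ satisfies
$$a\le\frac{\delta}{96}\,\frac{\Phi(\tau)}{\tau}\qquad\text{and}\qquad\Phi(\tau)\ge C_1L .\tag{7.1}$$
The constant $C_1$ is fixed, sufficiently large, in the two proofs below. Condition (7.1) does not involve $h$, $k$, $M$ or any eigenvalue. It implies $\eta\le e^{-\delta C_1L/(16\Delta)}$. Since $L\ge\log2$, a large $C_1$ makes $\eta$ smaller than any prescribed constant times any prescribed power of $a\varepsilon$.

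### 7.1. The MINRES method

We use the following result of Rusten and Winther [15, Lemma 2.1]. Suppose that the leading block of a saddle point matrix has its spectrum in $[\lambda_0,\Gamma]$ with $\lambda_0>0$, and that the constraint block has full rank and singular values in $[\beta_0,\beta_1]$. Then the spectrum lies in
$$[-\beta_1,-c_-]\cup[\lambda_0,\Gamma+\beta_1],\qquad c_-=\tfrac12\Big(\sqrt{\Gamma^2+4\beta_0^2}-\Gamma\Big).\tag{7.2}$$
For MINRES, the number $a$ is only a parameter of the analysis.

**Theorem 7.1.** *Assume (3.2), let $\boldsymbol b$ have degree at most one, and let $a$ be admissible for $\varepsilon$. For all $h$, $k$ and $M$, MINRES with preconditioner $\mathcal P_1$ attains $|\boldsymbol r_n|\le\varepsilon|\boldsymbol b|$ for some $n\le C_2L/\sqrt a$.*

*Proof.* Let $|\boldsymbol b|=1$ and $\lambda=\xi+i\sqrt\eta$ with $0\le\xi\le a$. Apply Lemma 6.3 with $K=-\lambda I+\lambda^{-1}B^TB$ and $\tilde f=f+\lambda^{-1}\mathcal B^Tg$, and put $p=(\mathcal Bu-g)/\lambda$. The pair $(u,p)$ has a residual of norm at most $C\sqrt\eta$ for both $\mathcal C-\lambda$ and $\widehat{\mathcal C}-\lambda$. By symmetry, both inverses have norm at most $1/\sqrt\eta$. By (7.2), $\widehat{\mathcal C}$ has no eigenvalue in $(-c_-,2a)$. Hence
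$$|(\mathcal C-\lambda)^{-1}\boldsymbol b|\le|(\widehat{\mathcal C}-\lambda)^{-1}\boldsymbol b|+C\le C/a .$$
The spectral measure $\mu_b$ of $\mathcal C$ and $\boldsymbol b$ therefore has mass at most $C\eta/a^2$ on $[\xi,\xi+\sqrt\eta]$. At most $2/\sqrt\eta$ such intervals cover $[0,a]$. Thus $\mu_b([0,a])\le C\sqrt\eta/a^2\le\varepsilon^2/2$ for large $C_1$.

The map $\lambda\mapsto\lambda(\lambda+c_-/2)$ sends the spectrum of $\mathcal C$ into an interval $[0,C]$, and its part outside $[0,a]$ into $[a/C,C]$. Compose this map with the Chebyshev polynomial for $[a/C,C]$, normalized to one at zero. With degree $O(L/\sqrt a)$, we obtain a polynomial $q$ with $q(0)=1$, $|q|\le1$ on the spectrum, and $|q|\le\varepsilon/2$ on its part outside $[0,a]$. The minimization property of MINRES gives $|\boldsymbol r_n|^2\le\int q^2d\mu_b\le\varepsilon^2$ for $n=\deg q$. ∎

### 7.2. The Bramble-Pasciak conjugate gradient method

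The method starts with $d_0=w_0$. With $\rho_j=[w_j,w_j]$ and $\pi_j=[\mathcal Td_j,d_j]$, it computes
$$\boldsymbol z_{j+1}=\boldsymbol z_j+\frac{\rho_j}{\pi_j}d_j,\qquad w_{j+1}=w_j-\frac{\rho_j}{\pi_j}\mathcal Td_j,\qquad d_{j+1}=w_{j+1}+\frac{\rho_{j+1}}{\rho_j}d_j .$$
Here $\boldsymbol r_j=\mathcal P_2w_j$. If (5.1) fails, the denominators may vanish in general, and a small $\rho_j$ need not indicate a small residual. The next theorem excludes both difficulties.

**Theorem 7.2.** *Assume (3.2), let $\boldsymbol b$ have degree at most one, and let the scaling $a$ be admissible for $\varepsilon$. For all $h$, $k$ and $M$, whether or not (5.1) holds, there is an index*
$$n\le\frac{C_2}{\sqrt a}\log\frac1{a\varepsilon}$$
*such that $\rho_j>0$ and $\pi_j>0$ for all $j<n$, and $|\boldsymbol r_n|\le\varepsilon|\boldsymbol b|$.*

*Proof.* Let $|\boldsymbol b|=1$. Define
$$\rho_*=\frac{a\varepsilon^2}{3C_0},\qquad R=\frac2{\lambda_-}\log\frac{8m_0\lambda_+}{\lambda_-\rho_*},\qquad R'=R+\frac2{\lambda_-},\qquad\zeta'=\zeta e^{8R'},\qquad\omega=\sqrt{\lambda_-/\lambda_+}.$$
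Let $n_*$ be the least positive integer with $8m_0e^{-3n_*\omega}<\omega\rho_*$. Then $n_*\le C_2L/\sqrt a$. Since $\omega(n_*+1)\le e^{n_*\omega}$, we also have
$$8m_0(n_*+1)e^{-4n_*\omega}<\rho_* .\tag{7.3}$$
The numbers $1/\rho_*$, $m_0$, $\lambda_+$, $n_*+1$ and $e^{R'}$ are at most $e^{CL}$, with $C$ independent of $C_1$. We can therefore fix $C_1$ so that
$$4(1+\lambda_+R')\zeta'\le\rho_*,\qquad10(n_*+1)\zeta'\le\lambda_-\rho_* .\tag{7.4}$$

*The CG polynomials.* Suppose that $\rho_i,\pi_i>0$ for $i<j$. Then $w_i=q_i(\mathcal T)w_0$ and $d_i=\tilde q_i(\mathcal T)w_0$ for $i\le j$, with polynomials of degree $i$ in the case of $q_i$, and $q_i(0)=1$. The usual CG relations need only Lemma 6.4(a). They state that the $q_i$ are orthogonal for $\mathcal L(\cdot\,\cdot)$ and that the $\tilde q_i$ are orthogonal for $\mathcal L(\lambda\,\cdot\,\cdot)$. Both forms are thus positive definite on polynomials of degree less than $j$.

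If $q_j(\theta)=0$ and $\phi=q_j/(\lambda-\theta)$, orthogonality gives $\theta=\mathcal L(\lambda\phi\bar\phi)/\mathcal L(\phi\bar\phi)>0$. Hence $q_j$ has positive zeros $\theta_1\le\dots\le\theta_j$, and
$$\kappa_j:=-q_j'(0)=\sum_i\theta_i^{-1},\qquad\|q_j\|\le e^{4\kappa_j}.$$

We use induction with the hypothesis
$$(\mathrm I_j):\qquad\rho_i\ge\rho_*\ \text{ and }\ \pi_i>0\ \text{ for }i<j,\qquad\kappa_i\le R'\ \text{ for }i\le j .$$
It holds for $j=0$, and it implies $\zeta\|q_i\|^2\le\zeta'$ for $i\le j$. Assume $(\mathrm I_j)$ with $j\le n_*$.

*Termination.* If $\rho_j<\rho_*$, then (6.4), (6.5) and (7.4) give $|\boldsymbol r_j|^2\le C_0a^{-1}(\rho_*+2\zeta')\le\varepsilon^2$. The theorem then holds with $n=j$. We assume from now on that $\rho_j\ge\rho_*$, and we show that $j<n_*$ and that $(\mathrm I_{j+1})$ holds.

*The slope satisfies $\kappa_j\le R$.* This is clear for $j=0$. For $j\ge1$, let $\phi=q_j/(1-\lambda/\theta_1)$. Since $\mathcal L(q_j\phi)=0$, we have $\rho_j=\mathcal L(\Psi)$ for
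$$\Psi=q_j^2+\frac{\lambda_+}{\theta_1}q_j\phi=\phi^2\Big(1-\frac\lambda{\theta_1}\Big)\Big(1+\frac{\lambda_+-\lambda}{\theta_1}\Big).$$
This polynomial is nonpositive for $\theta_1\le\lambda\le\lambda_+$. For $\lambda_-\le\lambda\le\theta_1$, we have $0\le q_j\le\phi\le1$ and $q_j\le e^{-\lambda_-\kappa_j}$. Moreover, $1/\theta_1\le\kappa_j$ and $\|\phi\|\le e^{4\kappa_j}$. By (6.4) and (7.4),
$$\rho_j\le(1+\lambda_+\kappa_j)\big(m_0e^{-\lambda_-\kappa_j}+\zeta'\big)\le\frac{2m_0\lambda_+}{\lambda_-}e^{-\lambda_-\kappa_j/2}+\frac{\rho_*}4 .$$
If $\kappa_j>R$, the right-hand side is below $\rho_*/2$, which is a contradiction.

*The next step is well defined.* A real polynomial $\phi=\sum_{i\le j}\gamma_iq_i$ satisfies $\mathcal L(\phi^2)\ge\rho_*\sum_i\gamma_i^2$. The Cauchy-Schwarz inequality and (7.4) give
$$\zeta\|\phi\|^2\le(j+1)\zeta'\sum_i\gamma_i^2\le\frac{\lambda_-}{10}\mathcal L(\phi^2).\tag{7.5}$$
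Apply this to $\tilde q_j=\rho_j\sum_{i\le j}q_i/\rho_i$, for which $\mathcal L(\tilde q_j^2)=\rho_j\tilde q_j(0)>0$. By (6.4),
$$\pi_j-\lambda_-\mathcal L(\tilde q_j^2)=\mathcal L\big((\lambda-\lambda_-)\tilde q_j^2\big)\ge-5\zeta\|\tilde q_j\|^2\ge-\frac{\lambda_-}2\mathcal L(\tilde q_j^2).$$
Thus $\pi_j>0$. From $q_{j+1}=q_j-(\rho_j/\pi_j)\lambda\tilde q_j$ we get
$$\kappa_{j+1}=\kappa_j+\frac{\mathcal L(\tilde q_j^2)}{\pi_j}\le R+\frac2{\lambda_-}=R'.$$
This proves $(\mathrm I_{j+1})$.

*The index satisfies $j<n_*$.* Suppose that $j=n_*$. Let $\phi=\sum_{i\le j}\gamma_iq_i$ be the Chebyshev polynomial of degree $n_*$ for $[\lambda_-,\lambda_+]$ with $\phi(0)=1$. Its modulus on that interval is at most $2e^{-2n_*\omega}$. Since $\sum_i\gamma_i=1$, the estimates (6.4) and (7.5) yield
$$\frac{\rho_*}{n_*+1}\le\mathcal L(\phi^2)\le2\int\phi^2d\mu\le8m_0e^{-4n_*\omega}.$$
This contradicts (7.3). The termination case therefore occurs for some $j\le n_*$. ∎

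If the viscosity is bounded below by $\underline\nu>0$, then $\Phi(\tau)\ge\underline\nu\tau$, and $a=\min\{1,\delta\underline\nu/96\}$ is admissible for every $\varepsilon$. This recovers the classical dependence on $\underline\nu^{-1/2}$. The theorem goes further because, for a given tolerance, admissible scalings need not tend to zero with $\underline\nu$.

### 7.3. Independence of the standard deviation

We fix $\nu_0$ and the modes $\nu_m$ and let $\sigma_\nu$ vary. The bounds below may depend on these fixed functions.

**Corollary 7.3.** *Let $\boldsymbol b$ have degree at most one.*

(i) *Suppose that $\chi<\infty$ and that infinitely many $\chi_m$ are nonzero. For every $\varepsilon\in(0,1/2]$ there are $a(\varepsilon)$ and $n(\varepsilon)$ such that MINRES, and BPCG with scaling $a(\varepsilon)$, reach the tolerance $\varepsilon$ within $n(\varepsilon)$ steps, for all $h$, $k$, $M$ and all $\sigma_\nu\in[0,\sigma_*]$. As $\varepsilon\to0$, $n(\varepsilon)=O(\varepsilon^{-\kappa})$ for every $\kappa>0$.*

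(ii) *If in addition $\chi_m\ge c\,m^{-s}$ for some $c>0$ and $s>1$, then, as $\varepsilon\to0$, one can take*
$$a(\varepsilon)\asymp\big(\log(1/\varepsilon)\big)^{1-s},\qquad n(\varepsilon)=O\big((\log(1/\varepsilon))^{(s+1)/2}\big).$$

(iii) *Let $\nu_0$ and the $\nu_m$ be continuous on $\overline D$, and let $\sum_m|\nu_m|$ converge uniformly to a nonzero function. Let $\sigma^*$ be the largest $\sigma_\nu$ for which (3.2) holds. Suppose that $\sum_{\chi_m>0}|\nu_m(x)|/\chi_m=\infty$ at every $x\in\overline D$ where (3.2) is an equality for $\sigma_\nu=\sigma^*$. Then the conclusion of (i) holds on $[0,\sigma^*]$.*

*Proof.* Since $\Phi$ is nonincreasing in $\sigma_\nu$, it suffices to verify (7.1) at the right endpoint.

(i) By (3.4), $\Phi(\tau)/\log\tau\to\infty$. Hence $a=1/\tau$ is admissible for all large $\tau$. For fixed $\kappa>0$ and small $\varepsilon$, one can take $\tau=\varepsilon^{-\kappa}$. Now apply Theorems 7.1 and 7.2.

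(ii) Counting the terms with $\tau c_m\ge1$ in (3.4) gives $\Phi(\tau)\ge c'\tau^{1/s}$ for large $\tau$. Let $l=\log(1/\varepsilon)$, and choose $\tau=(2C_1l/c')^s$ and $a=\delta C_1l/(48\tau)$. For small $\varepsilon$ we have $a\le1$ and $L\le2l$, so (7.1) holds. The iteration bound is $O(l/\sqrt a)$.

(iii) The function $r\nu_{\rm eff}(r)$ is the minimum over $\overline D$ of
$$r\Big(\nu_0-\sum_m|\varphi_m|\Big)+\sum_m\frac{r|\varphi_m|}{1+rc_m}.$$
These continuous functions increase to infinity at every point as $r\to\infty$. By compactness, they do so uniformly. Hence $\Phi(\tau)/\log\tau\to\infty$, and the proof of (i) applies. ∎

Part (iii) reaches the pointwise limit of positivity, at which the bound of [11] grows with $k$.

## 8. Analytical test case

We examine the sharpness of the results on a family of fields for which the iteration can be analyzed exactly. Let $D=(0,1)^2$, $\nu_0=1$ and
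$$\varphi_m(x)=c_m\operatorname{sign}\sin(2^{m-1}\pi x_1),\qquad c_m>0,\qquad\sum_mc_m\le1 .\tag{8.1}$$
These modes are orthogonal, so (3.1) is a Karhunen-Loève expansion, and (3.4) holds with equality. The first $M$ modes equal $c_m$ on the strip $D_M=\{x\in D:x_1<2^{1-M}\}$. The function (3.3) of the truncated field is
$$\Phi_M(\tau)=\Big(1-\sum_{m\le M}c_m\Big)\tau+\sum_{m\le M}\log(1+\tau c_m),$$
and it decreases to $\Phi(\tau)$ as $M\to\infty$. We write $\mathcal K_n(\mathcal P)$ for the $n$-th Krylov space of $\mathcal P^{-1}\mathcal C$ and $\mathcal P^{-1}\boldsymbol b$, and $\boldsymbol g_0$ for the coefficient vector of the constant polynomial.

### 8.1. The order of the iteration count

On sufficiently fine uniform meshes, the strip contains more velocity unknowns than it meets pressure basis functions. There is then a discrete velocity $v\ne0$ that is supported in $\overline{D_M}$ and satisfies $Bv=0$.

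**Theorem 8.1.** *Consider (8.1) with such a $v$. Let $\widetilde A=A$, $\boldsymbol b=(\boldsymbol g_0\otimes Av,0)$ and $k\ge n$. If $1\le\Phi_M(\tau)\le\tau/6$, then every $\boldsymbol z\in\mathcal K_n(\mathcal P_1)\cup\mathcal K_n(\mathcal P_2)$, for any $a>0$, satisfies*
$$|\boldsymbol b-\mathcal C\boldsymbol z|\ge\tfrac14\exp\Big(-\Phi_M(\tau)-6n\sqrt{\Phi_M(\tau)/\tau}\Big)|\boldsymbol b| .$$

*Proof.* We have $A_mv=c_mAv$ and $Bv=0$. Both Krylov spaces therefore consist of the vectors $(\phi(Y)\boldsymbol g_0\otimes v,0)$ with $Y=I+\sum_{m\le M}c_mG_m$ and $\deg\phi<n$. Since $k\ge n$, the squared relative residual is $\mathbb E\,q(X)^2$, where $X=1+\sum_{m\le M}c_my_m\ge0$, $q(0)=1$ and $\deg q\le n$.

Write $\Phi_M=\Phi_M(\tau)$ and $t=\Phi_M/\tau$. The inequality $(1-e^{-2x})/(2x)\ge(1+x)^{-2}$ gives $\mathbb Ee^{-\tau X}\ge e^{-2\Phi_M}$. Hence
$$\mathbb P(X\le3t)\ge e^{-2\Phi_M}-e^{-3\Phi_M}\ge\tfrac12e^{-2\Phi_M}.$$
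The density of $X$ is log-concave and symmetric about $1$, so it is nondecreasing on $[0,1]$. It is thus at least $e^{-2\Phi_M}/(6t)$ on $J=[3t,1]$.

Expand $q$ in the Legendre polynomials $P_j$ of $J$, normalized to one at the right endpoint. Laplace's integral formula and $t\le1/6$ give
$$|P_j(0)|\le\Big(\frac{1+\sqrt{3t}}{1-\sqrt{3t}}\Big)^j\le e^{9j\sqrt t/2}.$$
Since $|J|\ge1/2$ and $\sqrt t\,(n+1)\le e^{n\sqrt t}$, the Cauchy-Schwarz inequality yields
$$1=q(0)^2\le2(n+1)^2e^{9n\sqrt t}\int_Jq^2\le\frac2t\,e^{11n\sqrt t}\int_Jq^2 .$$
Therefore $\mathbb E\,q(X)^2\ge\frac1{12}e^{-2\Phi_M-11n\sqrt t}$. ∎

Now let $c_m$ be proportional to $m^{-s}$ with $\sum_mc_m=1$, so that $\Phi(\tau)\asymp\tau^{1/s}$. For small $\varepsilon$, put $l=\log(1/\varepsilon)$, choose $\tau$ with $\Phi(\tau)=l/4$, and take $M$ so large that $\Phi_M(\tau)\le l/2$. For large $k$ and a fine mesh, Theorem 8.1 shows that the tolerance $\varepsilon$ requires at least a constant times $l^{(s+1)/2}$ steps. The order in Corollary 7.3(ii) is thus optimal for Krylov methods with these preconditioners.

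### 8.2. The influence of the scaling

Finally, we show that small scalings cause stagnation. This statement is not restricted to (8.1).

**Proposition 8.2.** *Assume (3.2) and $\varphi_1\ge\kappa>0$ a.e. Let $\boldsymbol b=(\boldsymbol g_0\otimes B^Tp_*,0)$ with a discrete pressure $p_*\ne0$. There are $\varepsilon_0>0$ and, for each $n$, a number $a_n>0$ such that*
$$|\boldsymbol b-\mathcal C\boldsymbol z|\ge\varepsilon_0|\boldsymbol b|\qquad\text{for all }\boldsymbol z\in\mathcal K_n(\mathcal P_2),\quad0<a\le a_n,\quad k\ge n .$$
*The numbers $\varepsilon_0$ and $a_n$ depend on $\kappa$ and on the constants of section 5, but not otherwise on the field, nor on $h$, $k$ or $M$.*

*Proof.* Let $|p_*|=1$ and $a\le1$. In this proof, constants may depend on $\kappa$, and $C(n)$ also on $n$. The Krylov space is spanned by $(u_j,p_j)=(a\mathcal T)^ja\mathcal P_2^{-1}\boldsymbol b$ for $j<n$. These vectors satisfy
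$$u_0=\boldsymbol g_0\otimes B^Tp_*,\quad p_0=\mathcal Bu_0,\qquad u_j=\mathcal Au_{j-1}+\mathcal B^Tp_{j-1},\quad p_j=\mathcal Bu_j-a\mathcal Bu_{j-1}.$$
The $j$-th vector has degree at most $j$ and norm at most $C(n)$. The coefficient of $u_j$ at the index $je_1$ is
$$\prod_{i=1}^j\frac{i}{\sqrt{4i^2-1}}\;A_1^jB^Tp_*,$$
whose norm is at least $(\kappa\delta/2)^j\beta_0$. By back substitution, the coefficients of any $\boldsymbol z=(u,p)$ in this basis are bounded by $C(n)|\boldsymbol z|$. Consequently,
$$|p-\mathcal Bu|\le aC(n)|\boldsymbol z| .$$

Regard $\boldsymbol z$ as a polynomial in $y$. Its degree is less than $k$, so $\boldsymbol r=\boldsymbol b-\mathcal C\boldsymbol z$ is also the pointwise residual of the deterministic problem at $y$. That problem has the solution $(0,p_*)$. Let $\|\cdot\|_+$ be the $L^2$-norm over the event $\{y_1\ge0\}$. On this event $\nu^M\ge\varphi_1\ge\kappa$, so (7.2) gives
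$$\|\boldsymbol z-(0,p_*)\|_+\le C|\boldsymbol r| .$$
The equivalence of norms on polynomials of degree less than $n$ in $y_1$ then yields $|\boldsymbol z|\le C(n)(1+|\boldsymbol r|)$. The pressure part of $\boldsymbol r$ is $-\mathcal Bu$, so
$$2^{-1/2}=\|p_*\|_+\le\|p_*-p\|_++|p-\mathcal Bu|+|\mathcal Bu|\le C|\boldsymbol r|+aC(n)(1+|\boldsymbol r|).$$
For $aC(n)\le1/2$, this bounds $|\boldsymbol r|$ from below independently of $n$. Finally, $|\boldsymbol b|\le\beta_1$. ∎

The analytical scaling of [12] satisfies $a<\delta(\underline\nu_0-\sum_mc_m)$. For every summable expansion whose first mode is bounded away from zero, it therefore leads to unbounded iteration counts as $\sigma_\nu\to\sigma_*$ and $k\to\infty$.

Computing the smallest eigenvalue exactly does not remove the difficulty. Consider (8.1) with $\sum_mc_m=1$, on meshes with a velocity basis function supported in the strip. Then $\lambda_{\min}(\mathcal A)\le\Delta\lambda_{\min}(Y)$. By density of the polynomials, the right-hand side tends to $\Delta\sum_{m>M}c_m$ as $k\to\infty$, and this is arbitrarily small for large $M$. Proposition 8.2 shows that no choice of $a\le\lambda_{\min}(\mathcal A)$ gives an iteration count for the tolerance $\varepsilon_0/2$ that is bounded in $h$, $k$ and $M$. For the same systems, the fixed scaling $a(\varepsilon_0/2)$ of Corollary 7.3 does give such a bound.

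## 9. Conclusion

We have analyzed the two solvers of [12] for deterministic forcing and boundary data and a nonnegative affine viscosity. Our findings are as follows:

- The Bramble-Pasciak condition can be replaced by (7.1), which involves only the effective viscosity, the tolerance and the constants of the preconditioners. The method then reaches the tolerance without breakdown, even if its bilinear form is indefinite.
- For summable expansions with infinitely many nonzero modes, both solvers have iteration bounds that are independent of $h$, $k$, $M$ and $\sigma_\nu\in[0,\sigma_*]$.
- For modes of size $m^{-s}$, $s>1$, the worst-case order is $(\log(1/\varepsilon))^{(s+1)/2}$.
- There are fields for which BPCG has a uniform bound only with scalings that violate the Bramble-Pasciak condition.

The constants in (7.1) are not optimized. The gain is therefore asymptotic and concerns the regime near the limit of positivity; it does not predict the particular iteration counts reported in [12]. Rounding errors, uniform bounds on the error in place of the residual, and viscosities that change sign are not covered.
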